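# The Cost of Lifting Private Information Retrieval Schemes from Graphs to Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) on the $r$-multigraph $G^{(r)}$, in which every edge of a graph $G$ on $N$ servers carries $r$ files. Meel, Kong, Maranzatto, Tamo and Ulukus lift a scheme for $G$ with the symmetric retrieval property and rate $2/(N+\Gamma)$ to a scheme for $G^{(r)}$ that downloads $N(1-2^{-r})+(2^r-1)2^{-r}\Gamma$ file lengths. We show how far this can be improved when the scheme for $G$ is linear. For every $r\ge2$, the coefficient $2^r-1$ can be replaced by $r+2$, and it cannot be replaced by any number below $r$. The second statement holds against all schemes for $G^{(r)}$, linear or not. It follows from a new capacity upper bound for multigraphs in which one server is joined to many paths, together with an interference alignment scheme for the underlying simple graphs.

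## I. Introduction

Private information retrieval (PIR) [1] lets a user download a file from several servers while no single server learns which file it is. The *rate* of a scheme is the file size divided by the download size. Sun and Jafar [2] found the best possible rate, the *capacity*, when every server holds every file.

Raviv, Tamo and Yaakobi [3] considered storage described by a graph $G$, with servers as vertices and files as edges. The capacity is known for cycles [4] and for the star with four files [5], and bounds for other families appear in [6], [7]. If every edge carries many files, the capacity approaches $1/N$, where $N$ is the number of servers [8]. This rate is always achievable.

Meel, Kong, Maranzatto, Tamo and Ulukus [9] studied the multigraph $G^{(r)}$ with $r$ files per edge. Their main result is a lifting theorem. It starts from a scheme $T$ for $G$ with rate $R$ that takes half of the desired file from each of its two servers, a condition called the *symmetric retrieval property* (SRP). Running $T$ once for each nonempty subset of $[r]$ gives rate $R/(2-2^{1-r})$ on $G^{(r)}$. They also prove an upper bound, which matches this rate on paths with an even number of vertices.

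The same lifting appears in [10], and the same factor arises under local privacy in [11]. Direct multigraph schemes, which do not start from a given scheme for $G$, appear in [7] and [12]. We know of no improvement to the lifting theorem itself.

Paths show that the factor $2-2^{1-r}$ cannot be lowered uniformly. They are special, however: the SRP forces every server to send at least half a file, and on a path no server needs to send more. To see what happens in general, define the *excess* $\Gamma(T)\ge0$ of $T$, and its counterpart $\Gamma_r(G)$ for the capacity $\mathscr C(G^{(r)})$, by
$$
R=\frac{2}{N+\Gamma(T)},\qquad \frac1{\mathscr C(G^{(r)})}=N(1-2^{-r})+2^{-r}\,\Gamma_r(G). \tag{1}
$$
The lifting theorem says that $\Gamma_r(G)\le(2^r-1)\Gamma(T)$, while the rate $1/N$ corresponds to $\Gamma_r(G)\le N$.

Let $\kappa_r$ be the least constant such that $\Gamma_r(G)\le\kappa_r\Gamma(T)$ for every graph $G$ and every linear SRP scheme $T$ on $G$. In this work, we prove that
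$$
r\le \kappa_r\le r+2\qquad\text{for all } r\ge2 .
$$
First, we construct a lifting with coefficient $r+2$, which improves on [9] whenever $r\ge3$ and $\Gamma(T)>0$. Next, we prove a capacity upper bound for a family of multigraphs. Finally, we give SRP schemes for the underlying graphs which show that no lifting has a coefficient below $r$. The exact value of $\kappa_r$ remains open, as does the extension of our lifting to nonlinear $T$.

## II. Problem Formulation

We use the model of [9]. Let $G$ be a simple graph on $N$ vertices, none of them isolated. In $G^{(r)}$, both ends of an edge $e$ store the files $\mathcal W_e=\{W_{e,1},\dots,W_{e,r}\}$. The files are independent and uniform, each has entropy $L$, and $\mathcal W$ denotes the set of all of them.

To retrieve $W_\theta$, the user draws queries $\mathcal Q=(Q_w)_w$ independently of $\mathcal W$. Server $w$ returns an answer $A_w$ determined by $Q_w$ and its files. There are two requirements.

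- **Reliability:** $W_\theta$ is determined by $\mathcal Q$ and the answers.
- **Privacy:** for each $w$, the joint distribution of $Q_w$, $A_w$ and the files of $w$ does not depend on $\theta$.

The rate is $L/\sum_wH(A_w)$, and $\mathscr C(G^{(r)})$ is its supremum over all schemes and file lengths. By privacy, $H(A_w\mid\mathcal Q,\mathcal W')$ does not depend on $\theta$ for any $\mathcal W'\subseteq\mathcal W$; see [6, Proposition 2].

A scheme is *linear* if the files are vectors over a finite field and, for every query, the answer is a linear function of the stored files.

**Definition 1 (SRP [9]).** A scheme for $G=G^{(1)}$ has the SRP if $H(A_w\mid Q_w,\mathcal W\setminus\mathcal W_e)=L/2$ for every edge $e$ and both of its ends $w$.

For a lower bound on the capacity, it suffices to count the expected number of downloaded symbols over any finite field. Indeed, long binary files embed into vectors over that field with negligible loss. Reusing one query on many segments then makes the first term of $H(A_w)\le H(Q_w)+H(A_w\mid Q_w)$ negligible.

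## III. A Lower Bound on the PIR Capacity

### A. Motivating Example

Let $r=2$. Suppose that servers $u$ and $v$ share the files $(a_1,\dots,a_4)$ and $(b_1,\dots,b_4)$, and that the user wants the first. The two-server scheme of [2] can be arranged as follows.

| Server $u$ | Server $v$ | The user needs |
|---|---|---|
| $a_1$ | $a_3$ | both entries |
| $b_1$ | $a_4+b_1$ | their difference |
| $a_2+b_2$ | $b_2$ | their difference |

Inside a larger graph, the lifting of [9] calls $T$ three times and recovers all six entries. A difference is cheaper to obtain. If each server returns a sum with one term for each incident edge, and the two terms of every undesired edge are opposite, then adding all answers leaves only the contribution of $uv$.

So only the first row needs $T$. The difficulty is to hide which row this is, both from $u$ and $v$ and from their neighbors.

### B. A Normal Form for Linear SRP Schemes

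We first split every answer of $T$ into a plain sum and $g_w$ further symbols.

**Lemma 1.** Let $T$ be a linear SRP scheme for $G$. Over a finite extension $\mathbb F$ of its field, there are integers $\ell\ge1$ and $g_w\ge0$ with $\sum_wg_w\le\Gamma(T)\ell$, and $g_w\times\ell$ matrices $E_{w,e}$ for $e\ni w$, with the following property.

Order the two ends of each edge arbitrarily. For every edge $e^*=uv$, there are $2\ell\times(\ell+g_w)$ matrices $C_w$ and invertible $\ell\times\ell$ matrices $M_e$ such that
$$
\sum_w C_w\begin{pmatrix}\sum_{e\ni w}x_{w,e}\\ \sum_{e\ni w}E_{w,e}x_{w,e}\end{pmatrix}=\begin{pmatrix}x_{u,e^*}\\ x_{v,e^*}\end{pmatrix} \tag{2}
$$
whenever the vectors $x_{w,e}\in\mathbb F^\ell$ satisfy $x_{w',e}=M_ex_{w,e}$ for all edges $e=ww'\ne e^*$.

**Proof:** Identify a query with the space of linear forms that it downloads. For each $\theta$, the scheme gives a distribution on the finitely many tuples of such spaces from which $W_\theta$ can be decoded. Privacy and the SRP are linear equations in the probabilities, with rational coefficients. The expected total dimension is minimized at a rational vertex of the resulting polytope. Hence we may assume, without increasing the download, that all probabilities are multiples of some $1/n_0$.

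Run $n_0$ instances on disjoint file segments, using a tuple of probability $p$ exactly $n_0p$ times. Write $2\ell$ for the new file length. By privacy, each server receives the same multiset of spaces for every $\theta$. List these in a fixed order, with fixed bases. The coefficient matrix of the file $W_e$ in $A_w$ is then independent of $\theta$ up to a column permutation, and it has rank $\ell$ by the SRP. Therefore
$$
A_w=\sum_{e\ni w}B_{w,e}P_{w,e}W_e .
$$
Here $B_{w,e}$ is an $(\ell+g_w)\times\ell$ matrix of rank $\ell$ that does not depend on $\theta$, and $P_{w,e}$ is an $\ell\times2\ell$ matrix of rank $\ell$ that may depend on $\theta$. Counting symbols gives $\sum_w(\ell+g_w)\le(N+\Gamma(T))\ell$.

For each $e\ni w$, $\det(R_wB_{w,e})$ is a nonzero polynomial in the entries of an $\ell\times(\ell+g_w)$ matrix $R_w$. Over a large extension field, some $R_w$ makes all these determinants nonzero. Complete $R_w$ to an invertible matrix, apply it to $A_w$, and absorb $R_wB_{w,e}$ into $P_{w,e}$. We may now assume that $B_{w,e}=\binom{I}{E_{w,e}}$.

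When $W_{e^*}$ is desired, reliability gives matrices $C_w$ with $\sum_wC_wA_w=W_{e^*}$. For $e=ww'\ne e^*$, this means
$$
C_wB_{w,e}P_{w,e}=-C_{w'}B_{w',e}P_{w',e}.
$$
Both matrices $P$ are surjective, so $C_wB_{w,e}$ and $C_{w'}B_{w',e}$ have the same column space. They also have the same size, so $C_wB_{w,e}+C_{w'}B_{w',e}M_e=0$ for some invertible $M_e$.

The coefficient of $W_{e^*}$ shows that the square matrix $[\,C_uB_{u,e^*}\ \ C_vB_{v,e^*}\,]$ is invertible. Multiplying every $C_w$ on the left by its inverse gives (2). ∎

### C. The Lifted Scheme

**Theorem 1.** If $T$ is a linear SRP scheme for $G$ and $r\ge2$, then $\Gamma_r(G)\le(r+2)\Gamma(T)$. That is,
$$
\mathscr C(G^{(r)})\ge\frac{1}{N(1-2^{-r})+(r+2)2^{-r}\,\Gamma(T)} .
$$

Step 1 below uses the sums of [2], as does [9]. Step 4 is the rate-$1/N$ scheme that goes back to [1], [3]. Our assignment of an owner to each edge resembles the downstream and upstream edges of [12].

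**Proof:** Take the data of Lemma 1 and extend the field to $\mathbb F_q$, with $q$ large. Implied constants do not depend on $q$. Fix distinct scalars $\alpha_e\in\mathbb F_q$, one for each edge.

Call the end of an edge with the larger $g_w$ its *owner*, breaking ties by a fixed rule. We write $e=ww'$ with the owner first. Let $\theta=(e^*,t)$ with $e^*=uv$, so that $g_v\le g_u$. Let $C_w$ and $M_e$ be as in Lemma 1.

Every file consists of $2^r$ blocks of $\ell$ symbols. Put $m=2^r-1$, and note that $m\ge r+1$.

*Step 1: Sums.* For each $e\ni w$, server $w$ forms a vector $X_{w,e}\in\mathbb F_q^{m\ell}$ with one block $X_{w,e}[S]$ for every nonempty $S\subseteq[r]$. This block is a sum of one block from each file $W_{e,s}$, $s\in S$. A server never uses a file block twice, so it uses half of each file.

The user permutes the blocks of each file independently and uniformly, and then specifies the blocks to be used as follows.

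- On an edge $e\ne e^*$, both ends form the same vector.
- On $e^*$, call the two vectors $X_u$ and $X_v$. They use complementary halves of $W_\theta$. For $s\ne t$ and $S\ni s$, the same block of $W_{e^*,s}$ appears in $X_u[S]$ and in $X_v[S\triangle\{t\}]$.

Let $\Sigma$ be the permutation matrix that fixes the block $\{t\}$ and exchanges every other block $S$ with $S\triangle\{t\}$. Up to sign, the $2^r$ blocks of $W_\theta$ are
$$
X_u[\{t\}],\qquad X_v[\{t\}],\qquad (X_u-\Sigma X_v)[S]\quad(S\neq\{t\}). \tag{3}
$$

*Step 2: Answers.* The user sends server $w$ an invertible $m\ell\times m\ell$ matrix $\Phi_{w,e}$ for each $e\ni w$. The server computes $z_{w,e}=\Phi_{w,e}X_{w,e}$. Number the blocks of $z_{w,e}$ by $0,\dots,m-1$, and let $J_i$ be the matrix that extracts block $i$. Server $w$ returns
$$
\sum_{e\ni w}z_{w,e}\qquad\text{and}\qquad\sum_{e\ni w}E_{w,e}J_iz_{w,e}\quad(0\le i\le r). \tag{4}
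$$

*Step 3: Choice of the matrices.* Let $\Pi_s$ be the matrix with $\Pi_sX=X[\{s\}]$. The following random choices are independent.

For every edge $e$ with owner $w$, choose $\Phi_{w,e}$ uniformly among the invertible matrices that satisfy
$$
(J_s+\alpha_eJ_0)\,\Phi_{w,e}=\Pi_s\qquad(s\in[r]). \tag{5}
$$
For every server $w$, choose a secret invertible $m\ell\times m\ell$ matrix $\Lambda_w$ uniformly subject to
$$
J_0\Lambda_u=J_t+\alpha_{e^*}J_0,\qquad J_0\Lambda_w=J_0\quad(w\ne u,v), \tag{6}
$$
with no condition on $\Lambda_v$.

Put $\Theta=\Lambda_u\Phi_{u,e^*}$. By (5) and (6), $J_0\Theta=\Pi_t$. For $e\neq e^*$, let $\Psi_e$ act as $M_e$ on block $0$ and as $-I$ on all other blocks. The matrices for the non-owners are
$$
\Phi_{w',e}=\Lambda_{w'}^{-1}\Psi_e\Lambda_w\Phi_{w,e}\quad(e=ww'\ne e^*),\qquad \Phi_{v,e^*}=-\Lambda_v^{-1}\Theta\Sigma . \tag{7}
$$

*Step 4: Correction symbols.* Let $\xi=(X_u[\{t\}],-X_v[\{t\}])\in\mathbb F_q^{2\ell}$. Let $C'$ consist of the last $g_v$ columns of $C_v$, and choose a $g_v\times2\ell$ matrix $Y$ that is injective on the column space of $C'$. The entries of $Y\xi$ are linear forms in $W_\theta$ whose coefficients the user knows in advance.

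For each $\rho\ge1$, let $G_\rho$ be the subgraph induced by the servers with $g_w\ge\rho$. For each edge $e$ of $G_\rho$, draw an independent uniform linear form in the files $\mathcal W_e$. Send it to the owner, and send its negative to the other end. If $\rho\le g_v$, then $e^*$ lies in $G_\rho$, and we add the $\rho$th entry of $Y\xi$ to the form sent to $u$ for $e^*$.

Each server of $G_\rho$ returns the sum of its forms. Adding these answers for each $\rho\le g_v$ yields $Y\xi$. Server $w$ sends $g_w$ symbols in this step.

*Reliability:* Put $y_{w,e}=\Lambda_wz_{w,e}$ and $x_{w,e}=J_0y_{w,e}$. By (7),
$$
y_{w',e}=\Psi_ey_{w,e}\quad(e=ww'\ne e^*),\qquad y_{u,e^*}=\Theta X_u,\qquad y_{v,e^*}=-\Theta\Sigma X_v . \tag{8}
$$
Thus the vectors $x_{w,e}$ satisfy the hypothesis of (2), and the right side of (2) is $\xi$.

From (4), the user knows $\sum_ey_{w,e}$, and hence $\sum_ex_{w,e}$, for every $w$. By (6), it also knows $\sum_eE_{w,e}x_{w,e}$ for every $w\ne v$. Hence (2) determines $\xi$ up to a vector in the column space of $C'$. Together with $Y\xi$, this determines $\xi$.

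Next, the user adds the vectors $\sum_ey_{w,e}$ over all $w$. By (8), every edge other than $e^*$ cancels in blocks $1,\dots,m-1$. This gives those blocks of $\Theta(X_u-\Sigma X_v)$. Block $0$ of the same vector is $x_{u,e^*}+x_{v,e^*}$, which is known from $\xi$. Since $\Theta$ is invertible, the user obtains everything in (3).

*Privacy:* The block indices that a server receives in Step 1 and the forms it receives in Step 4 are uniform. They are independent of each other and of the matrices. It remains to consider the matrices.

We claim that for an edge $e\ne e^*$ with owner $w$, the product $\Lambda_w\Phi_{w,e}$ is within total variation distance $O(1/q)$ of a uniform invertible matrix. This is clear if $w=v$. Otherwise, given $\Phi_{w,e}$, the product is uniform among the invertible matrices whose block row $0$ equals
$$
J_0\Phi_{w,e}\quad\text{if }w\ne u,\qquad \Pi_t+(\alpha_{e^*}-\alpha_e)J_0\Phi_{u,e}\quad\text{if }w=u. \tag{9}
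$$
Condition (5) determines block rows $1,\dots,r$ of $\Phi_{w,e}$ from block row $0$. Block row $0$ and the block rows after $r$ are free. Uniformly chosen free rows complete $\Pi_1,\dots,\Pi_r$ to a basis with probability $1-O(1/q)$. Hence $J_0\Phi_{w,e}$ is $O(1/q)$-close to uniform. Since $\alpha_{e^*}\ne\alpha_e$, so is (9), and the claim follows.

Now fix a server $w'$. Its matrices on the edges it owns have a joint distribution that does not depend on $\theta$. If $w'=v$, then $\Phi_{v,e^*}$ is uniform and independent of them, because $\Lambda_v$ is.

Condition on $\Lambda_{w'}$, on the matrices $\Phi_{w',e}$ for the edges that $w'$ owns and, if $w'=v$, on $\Theta$. As $G$ is simple, the remaining edges at $w'$ have distinct owners, none of which is $u$ when $w'=v$. By (7) and the claim, their matrices are independent and $O(1/q)$-close to uniform. Thus the distributions $p_\theta$ of the query to $w'$ are within $O(1/q)$ of one another.

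To make privacy exact, let $p_{\min}(Q)=\min_\theta p_\theta(Q)$. Having drawn the query $Q$ for this server, the user sends it with probability $p_{\min}(Q)/p_\theta(Q)$. Otherwise the user requests all files of the server and computes the intended answer itself. For every $\theta$, the server now sees $Q$ with probability $p_{\min}(Q)$, and it sees the full request with probability $1-\sum_Qp_{\min}(Q)=O(1/q)$. We make this change at every server.

*Rate:* Server $w$ sends $m\ell+(r+1)g_w$ symbols in Step 2 and $g_w$ symbols in Step 4. The expected download is therefore at most
$$
N(2^r-1)\ell+(r+2)\Gamma(T)\ell+O(1/q).
$$
Divide by the file length $2^r\ell$ and let $q\to\infty$. ∎

**Remark 1.** Suppose that $\Gamma(T)>0$. The lifting of [9] beats the rate $1/N$ only when $r<\log_2(1+N/\Gamma(T))$. For linear $T$, Theorem 1 does so whenever $r<N/\Gamma(T)-2$.

## IV. An Upper Bound on the PIR Capacity

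Let $F_{n,k}$ consist of $n$ disjoint paths with $k$ vertices each, together with a *hub* $h$ adjacent to all their vertices. The edges at the hub are called *spokes*. This graph has $N=nk+1$ vertices, and $F_{n,2}$ is the friendship graph with $n$ triangles.

**Theorem 2.** For all $n,r\ge1$ and all even $k\geq2$,
$$
\Gamma_r(F_{n,k})\ge\min\Big\{n-\frac1k,\ r(k-1)\Big\}.
$$

**Remark 2.** Theorem 2 assumes neither linearity nor symmetry. The linear program in [9] cannot give a positive lower bound on $\Gamma_r(G)$ for any graph, since assigning $1-2^{-r}$ to every server is feasible for it.

In this section, entropy is measured in units of $L$. Fix a scheme for $F_{n,k}^{(r)}$, and put
$$
\beta=1-2^{-r},\qquad \mu_w=H(A_w\mid\mathcal Q),\qquad \mu_{w,e}=H(A_w\mid\mathcal Q,\mathcal W\setminus\mathcal W_e)\le\mu_w .
$$
We use the following form of the two-server converse of [2].

**Lemma 2 ([9, Lemma 1]).** For every edge $e=ww'$, we have $\mu_{w,e}+\mu_{w',e}\ge2\beta$.

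Fix one of the $n$ paths, label its vertices $1,\dots,k$, and define its *slack* by
$$
\eta=\mu_1+\dots+\mu_k-k\beta .
$$
The path has a perfect matching, so $\eta\ge0$ by Lemma 2. Let $U$ be the set of the $rk$ files on its spokes. Let $Z$ consist of $\mathcal Q$ and all files on edges that do not meet the path. The next lemma shows that if the slack is small, then the hub must reveal part of each file of $U$ separately.

**Lemma 3.** For every $W\in U$, we have $I(W;A_h\mid Z)\ge2^{-r}-\eta$.

**Proof:** The left side equals $H(A_h\mid Z)-H(A_h\mid Z,W)$, so it does not depend on $\theta$. We may therefore assume that $W$ is the desired file.

Write $A_P=(A_1,\dots,A_k)$ and $e_p=\{p,p+1\}$. The variables $A_1,\dots,A_{p-1}$, $U$ and $Z$ are functions of $\mathcal Q$ and $\mathcal W\setminus\mathcal W_{e_p}$. The chain rule thus gives
$$
H(A_P\mid U,Z)\ge\sum_{p=1}^{k-1}\mu_{p,e_p}.
$$
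Expanding in the opposite order gives the lower bound $\sum_{p=1}^{k-1}\mu_{p+1,e_p}$. Averaging the two bounds and applying Lemma 2, we get $H(A_P\mid U,Z)\ge(k-1)\beta$. Since $H(A_P\mid Z)\le k\beta+\eta$,
$$
I(U;A_P\mid Z)\le\beta+\eta. \tag{10}
$$

The answers of the other paths are functions of $Z$. Hence reliability gives
$$
1=I(W;A_h\mid Z)+I(W;A_P\mid A_h,Z).
$$
The pair $(W,A_h)$ is a function of $(U,Z)$, so the last term is at most $I(U;A_P\mid Z)$. The lemma follows from (10). ∎

**Proof of Theorem 2:** Choose a path with the least slack $\eta$, and on it a vertex $p$ with $\mu_p\le\beta+\eta/k$. Let $e$ be the spoke at $p$. By Lemma 2, $\mu_{h,e}\ge\beta-\eta/k$.

Put $U'=U\setminus\mathcal W_e$. Its $r(k-1)$ files are independent given $Z$. Writing $x^+=\max\{x,0\}$ and using Lemma 3,
$$
\begin{aligned}
\mu_h&\ge I(U';A_h\mid Z)+H(A_h\mid U',Z)\\
&\ge\sum_{W\in U'}I(W;A_h\mid Z)+\mu_{h,e}\\
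&\ge r(k-1)(2^{-r}-\eta)^++\beta-\eta/k .
\end{aligned}
$$
Each of the $n$ paths contributes at least $k\beta+\eta$ to $\sum_w\mu_w$. Therefore
$$
\sum_wH(A_w)\ge N\beta+\Big(n-\frac1k\Big)\eta+r(k-1)(2^{-r}-\eta)^+ .
$$
Since $\eta\geq0$ and $\eta+(2^{-r}-\eta)^+\ge2^{-r}$, the theorem follows from (1). ∎

## V. Near-Optimality of the Lifting

It remains to find an SRP scheme for $F_{n,k}$ whose excess is close to $k-1$, however large $n$ is. The hub must serve any one path, while each of the other paths cancels its interference with only half a file per server. This resembles node repair in distributed storage, and we borrow the indexing of symbols by strings from array codes with optimal repair [13], [14].

**Theorem 3.** Let $a,n\ge1$ be integers and $k=a^2+1$. Then $F_{n,k}$ has a linear SRP scheme $T$ with $\Gamma(T)\le a^2+2a$.

**Proof:** Work over a large field $\mathbb F_q$ of characteristic $2$. Let $\mathbf 1$ be the all-ones row vector of length $k$, and let $\mathbf 1_S$ be the indicator of $S\subseteq[k]$. Fix $(k-1)\times k$ matrices $D_1,\dots,D_n$ with two properties.

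1. The rows of each $D_i$, together with $\mathbf 1$, form a basis. Thus, for each nonempty proper subset $S$ of $[k]$, there is a unique row vector $c_{i,S}$ with $c_{i,S}D_i\in\mathbf 1_S+\mathbb F_q\mathbf 1$, and it is nonzero.
2. For all such $S$ and all $j\ne i$, the vector $c_{i,S}D_j$ has no zero entry.

Independent uniform matrices have both properties with probability $1-O(1/q)$, because $c_{i,S}D_j$ is uniform given $D_i$.

*Queries and answers:* Let $\ell=a(a+1)^{n-1}$, and let files have $2\ell$ symbols. For each $e\ni w$, server $w$ receives an $\ell\times2\ell$ matrix $P_{w,e}$ of rank $\ell$ and computes $x_{w,e}=P_{w,e}W_e$. These matrices are independent across edges.

On the desired edge, the two matrices are the two halves of a uniform invertible matrix. On any other edge, one matrix is uniform, and the other is obtained from it by multiplying its rows by nonzero scalars, which we specify below.

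A path server $w$ returns $\sum_{e\ni w}x_{w,e}$. For the hub, index the $\ell$ coordinates on the spokes of path $j$ by the strings $\omega\in\{0,\dots,a\}^n$ with $\omega_j\ne0$. Let $\zeta_j(\omega)\in\mathbb F_q^k$ be the column that lists coordinate $\omega$ of $x_{h,e}$ over the $k$ spokes $e$ of path $j$. For every $\omega\in\{0,\dots,a\}^n$, the hub returns
$$
\sum_{j:\,\omega_j\ne0}D_j\,\zeta_j(\omega) \tag{11}
$$
and
$$
\sum_{j:\,\omega_j=0}\mathbf 1\,\zeta_j(\omega^{j\to b})\qquad(b\in[a]), \tag{12}
$$
where $\omega^{j\to b}$ is $\omega$ with entry $j$ replaced by $b$.

*Reliability:* Suppose that the desired edge $e^*$ meets path $i$. Put $S=\{1,\dots,p\}$ if $e^*$ joins its vertices $p$ and $p+1$, and $S=\{p\}$ if $e^*$ is the spoke at $p$. Write $c=c_{i,S}$.

Use the scalar $1$ on all undesired path edges, so that each of them cancels when the answers of its two ends are added. By choosing the scalars on its spokes, a path $j\ne i$ can then supply, for each $\omega$, any one linear form in $\zeta_j(\omega)$ with no zero coefficient. We let it supply
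$$
cD_j\,\zeta_j(\omega)\quad\text{if }\omega_i\ne0,\qquad \mathbf 1\,\zeta_j(\omega)\quad\text{if }\omega_i=0. \tag{13}
$$

Fix $\omega$ with $\omega_i\ne0$. Multiplying (11) by $c$ and subtracting the terms known from (13) leaves $cD_i\zeta_i(\omega)$. Next, take (12) for the string $\omega^{i\to0}$ and $b=\omega_i$. Its terms with $j\ne i$ involve strings whose entry $i$ is $0$, so they are known from (13). What remains is $\mathbf 1\zeta_i(\omega)$.

The user thus knows $\mathbf 1_S\zeta_i(\omega)$ and $\mathbf 1_{[k]\setminus S}\zeta_i(\omega)$ for every such $\omega$. In other words, it knows the sum of $x_{h,e}$ over the spokes of path $i$ in $S$, and the sum over those outside $S$. Use the scalar $1$ on the undesired spokes of path $i$.

- If $e^*$ is a path edge, add the answers of the vertices in $S$, and separately those outside $S$. Removing the known spoke sums gives the vectors $x_{w,e^*}$ at both ends of $e^*$.
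- If $e^*$ is a spoke, then $x_{h,e^*}$ is already known. Adding all answers of path $i$ and removing the sum over the other spokes gives $x_{p,e^*}$.

In both cases, the two vectors determine $W_{e^*}$.

*Privacy and SRP:* For every $\theta$, each server sees independent uniform matrices of full rank. Given its other files, its answer is a function of $x_{w,e}$, and it also determines $x_{w,e}$. For the hub, this holds because each coordinate of $x_{h,e}$ occurs in a sum (12) that contains no other coordinate of $x_{h,e}$. Hence the scheme has the SRP.

*Rate:* Each path server sends $\ell$ symbols. The hub sends $(k-1+a)(a+1)^n=(a+1)^2\ell$ symbols. The total is $(N+a^2+2a)\ell$, for a file of $2\ell$ symbols. ∎

**Corollary 1.** For every $r\ge2$, we have $r\le\kappa_r\le r+2$.

**Proof:** The upper bound is Theorem 1. For the lower bound, let $a$ be odd, $k=a^2+1$ and $n=ra^2+1$. Theorem 2 gives $\Gamma_r(F_{n,k})\ge ra^2$, and Theorem 3 gives a linear SRP scheme with excess at most $a^2+2a$. Hence $\kappa_r\ge ra/(a+2)$. Let $a\to\infty$. ∎

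**Remark 3.** For friendship graphs with $n>r\geq 2$, the three theorems give $r\le\Gamma_r(F_{n,2})\le3r+6$.

More generally, let $G$ consist of $b$ disjoint copies of $F_{n,2}$. Running the scheme of Theorem 3 on every copy, with dummy requests where needed, gives a linear SRP scheme $T$ with $\Gamma(T)\le3b$. The proof of Theorem 2 applies to each copy separately. Therefore, for all $b,n\ge1$ and $r\ge2$,
$$
\Gamma_r(G)\ge b\min\{n-\tfrac12,\ r\}\ge\tfrac16\min\{N,\ (r+2)\Gamma(T)\}.
$$
On these graphs, the better of Theorem 1 and the rate $1/N$ thus determines $\Gamma_r(G)$ within a factor of $6$, whether $r$ is small or large compared with $n$.
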